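# Two Communication Steps Suffice for Connected Queries on Large Matching Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many rounds $p$ servers need to compute a conjunctive query on $M$ bits of input in the Massively Parallel Communication (MPC) model. Beame, Koutris and Suciu answered this for path queries when messages after the first round are tuples routed in a restricted way. At load $O(M/p^{1-\varepsilon})$, a path of length $k$ then takes $\Theta(\log k)$ rounds, and connected components take $\Omega(\log p)$. We show that both lower bounds fail when messages are arbitrary bits and the input is large compared with $p$.

For every connected conjunctive query and every $\varepsilon>0$, we give a randomized **two-round** algorithm with load $O(M/p^{1-\varepsilon})$ on matching databases, and more generally on databases of bounded degree. The number of tuples must exceed a polynomial in $p$ whose degree depends on the query and on $\varepsilon$. If it exceeds a suitable quasi-polynomial, the load drops to $O(M\log p/p)$.

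For arbitrary graphs, we compute connected components at load $O(M/p^{1-\varepsilon})$ in $o(\log p)$ expected rounds when $p\to\infty$ and $p=M^{o(1)}$. A **constant** expected number of rounds suffices when $p$ is polylogarithmic in $M$. We do not refute the one-versus-two-cycles conjecture, which concerns $p=M^{\Omega(1)}$.

## 1 Introduction

A query on a shared-nothing cluster runs as a sequence of shuffles. Each shuffle moves much of the data and makes every server wait for the slowest one. An algorithm is therefore judged by its number of rounds and by its *load*, the amount of data that one server handles in a round.

Beame, Koutris and Suciu [4] introduced the MPC model to relate these two costs. On matching databases with relations of equal size, they proved that the optimal one-round load is $\Theta(M/p^{1/\tau^*})$, where $\tau^*$ is the fractional vertex covering number of the query. That result allows arbitrary messages.

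For several rounds, they found a hierarchy. At load $O(M/p^{1-\varepsilon})$, the path query
$$L_k=S_1(x_0,x_1),S_2(x_1,x_2),\dots,S_k(x_{k-1},x_k)$$
takes $\lceil\log_{k_\varepsilon}k\rceil$ rounds, where $k_\varepsilon=2\lfloor 1/(1-\varepsilon)\rfloor$. They deduced that connected components take $\Omega(\log p)$ rounds. These bounds hold however large the input is, but only for *tuple-based* algorithms. After the first round, such an algorithm sends only join tuples, and the information it may use to route them is limited.

It is natural to expect that this restriction only serves the proof. Coding does not help in one round, and a server that sees few edges of a long path seems unable to decide where to send them. Known barriers from circuit complexity [22] also offer a reason why an unrestricted lower bound would be hard to prove. We show that, for large inputs, the unrestricted statement is false.

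**Contributions.** First, we show that the hierarchy collapses to its second level. A database has *degree* at most $\Delta$ if no value occurs more than $\Delta$ times in one column of a relation. Matching databases are the case $\Delta=1$.

**Theorem 1.1.** *There is an absolute constant $C$ with the following property. Fix a connected conjunctive query $q$ with $\ell$ atoms, a degree bound $\Delta$, and $\varepsilon\in(0,1)$. Consider databases of degree at most $\Delta$ and size $M$ bits whose largest relation has $N$ tuples. Then $q$ can be computed in two rounds, with failure probability $\exp(-N^{\Omega(1)})$ and load*

*(a) $O(M/p^{1-\varepsilon})$, if $N\ge p^{C\ell^2/\varepsilon}$;*

*(b) $O(M\log p/p)$, if $N\ge p^{C\ell^2\log p}$.*

Together with the one-round bounds of [4], this determines the number of rounds for every connected query and every $\varepsilon>0$ on large matching databases with relations of equal size (Corollary 3.7).

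Second, we go below $\log p$ rounds for connected components, with no assumption on degrees or diameter.

**Theorem 1.2.** *Consider undirected graphs given as $N$ edges with vertex names of $O(\log N)$ bits, and let $M=\Theta(N\log N)$. Their connected components can be labeled by zero-error randomized algorithms with the following costs.*

*(a) For every fixed $\varepsilon\in(0,1)$ there is $c>0$ such that, for $p\le N^c$, the load is $O(M/p^{1-\varepsilon})$ and the expected number of rounds is*
$$O\left(1+\frac{\log p}{\log(\log N/\log p)}\right).$$

*(b) For every fixed $D\ge1$ and $p\le(\log N)^D$, the load is $O(M/p)$ and the expected number of rounds is $O(\log\log p)$.*

In particular, part (a) gives a constant number of rounds with local memory $N/(\log N)^D$ words, for any fixed $D$.

Both theorems come from one algorithm, which we call *Detour*. Its first round only hashes and replicates tuples. A server cannot follow the true paths, so it follows false ones that stay within its own data and sends sums of the records it reaches. The discrepancy between these sums and the true records is captured by tables small enough to give to every server. The $k$ dependent steps along a path then become local lookups in those tables.

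| Problem | Load | Tuple-based rounds [4] | Rounds here | Condition |
|---|---|---|---|---|
| $L_k$ on matchings, fixed $k$ | $O(M/p^{1-\varepsilon})$ | $\lceil\log_{k_\varepsilon}k\rceil$ | 2 | $N\ge p^{Ck^2/\varepsilon}$ |
| $L_k$ on matchings, fixed $k$ | $O(M\log p/p)$ | $\lceil\log_2k\rceil$ | 2 | $N\ge p^{Ck^2\log p}$ |
| Components | $O(M/p^{1-\varepsilon})$ | $\Omega(\log p)$ | $o(\log p)$ expected | $p=N^{o(1)}$, $p\to\infty$ |
| Components | $O(M/p^{1-\varepsilon})$ | $\Omega(\log p)$ | $O(1)$ expected | $p\le\operatorname{polylog}N$ |
| Components | $O(M/p)$ | $\Omega(\log p)$ | $O(\log\log p)$ expected | $p\le\operatorname{polylog}N$ |

*Table 1: Summary of the results.*

**Organization.** Section 2 describes the model and the one algebraic fact that we need. Section 3 presents the Detour algorithm and proves Theorem 1.1. Section 4 proves Theorem 1.2. Related work is in Section 5, open questions are in Section 6, and a hashing estimate is in Appendix A.

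## 2 Model

### 2.1 Massively Parallel Communication

There are $p\ge4$ servers with private channels between every pair. In a round, they exchange messages and then compute locally. The *load* is the largest number of bits that a server sends or receives in a round.

The input starts out divided evenly among the servers, in an otherwise arbitrary way. The servers know its size and share random bits. Each answer may be reported by any server. A run that would exceed the stated load is aborted and counts as a failure.

Values come from a domain of size $n$, and all cardinalities are at most polynomial in $n$. A *word* has $O(\log n)$ bits. Logarithms are to base 2. When $p$ is bounded by a constant, our bounds follow by sending everything to one server, so we assume that $p$ is large whenever convenient.

### 2.2 Conjunctive Queries and Walks

A conjunctive query is a list of atoms $S_1(\bar x_1),\dots,S_\ell(\bar x_\ell)$. Its answers are the assignments to all variables that satisfy every atom. It is *connected* if the graph on its atoms, in which two atoms are adjacent when they share a variable, is connected.

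A *record* consists of a *tail* value, a *head* value, and a payload of $O(1)$ words.

**Definition 2.1.** Let $1\le\Delta\le\sqrt N$. An instance of $\mathrm{Walk}(k,N,\Delta)$ consists of sets $F_1,\dots,F_k$ of at most $N$ records each. In each $F_j$, a value is the tail of at most $\Delta$ records and the head of at most $\sqrt N$ records. A *walk* is a sequence $e_1\in F_1,\dots,e_i\in F_i$, with $1\le i\le k$, in which the head of each record is the tail of the next. The task is to make every walk known to some server.

**Lemma 2.2.** *Let $q$ be connected with $\ell$ atoms. Suppose the database has degree at most $\Delta\le\sqrt N$ and at most $N$ tuples per relation. Then computing $q$ reduces, with no communication, to $\mathrm{Walk}(k,N,\Delta)$ for some $k<2\ell$.*

*Proof.* A depth-first traversal gives a sequence of atoms $A_1,\dots,A_k$, with $k<2\ell$, that contains every atom and in which $A_j$ and $A_{j+1}$ share a variable $v_j$. Let $v_0$ be any variable of $A_1$, and $v_k$ any variable of $A_k$.

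For every tuple $t$ of the relation of $A_j$, put into $F_j$ the record with tail $t[v_{j-1}]$, head $t[v_j]$ and payload $t$. Every answer of $q$ gives a walk of length $k$. A server holding such a walk checks whether its payloads define a consistent assignment, and reports the assignment if they do. ∎

### 2.3 A Matrix of Low Rank

The next lemma says that the identity matrix on the Boolean cube can be given very low rank by changing only entries at nearly antipodal pairs. The rank estimate is the argument of Croot, Lev and Pach [10].

**Lemma 2.3.** *For all integers $m,k\ge1$ there is a set $Z\subseteq\mathbb F_2^m\setminus\{0\}$ such that:*

*(a) every $z\in Z$ has fewer than $m/(2k)$ zero coordinates;*

*(b) the $2^m\times2^m$ matrix over $\mathbb F_2$ whose $(u,u')$ entry is 1 exactly when $u+u'\in Z\cup\{0\}$ has rank at most $2^{m+1}e^{-m/(8k^2)}$.*

*Proof.* Let $d=m-m/(2k)$, and define over $\mathbb F_2$
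$$\varphi(z)=\sum_{T\subseteq[m],\ |T|\le d}\ \prod_{t\in T}z_t .$$
Then $\varphi(0)=1$. If $z$ has $s$ ones and $1\le s\le d$, then $\varphi(z)=2^s=0$. So $Z=\{z\ne0:\varphi(z)=1\}$ satisfies (a), and the matrix in (b) has entries $\varphi(u+u')$.

Each monomial of $\varphi(u+u')$ has degree at most $d/2$ in $u$ or degree at most $d/2$ in $u'$. Group the monomials by this factor of low degree. Each group contributes a matrix of rank at most one. By Hoeffding's inequality, the rank is therefore at most
$$2\sum_{s\le d/2}\binom ms\le2^{m+1}\exp\left(-\frac2m\Big(\frac m{4k}\Big)^2\right)=2^{m+1}e^{-m/(8k^2)}.\qquad∎$$

## 3 Two Communication Steps

We solve the walk problem with two free parameters, $Q$ and $\sigma$, which we choose in Section 3.3.

**Theorem 3.1.** *Let $k,\sigma\ge1$ and $Q\ge2$ be integers. Let $m$ be the least multiple of $2\sigma$ that is at least $24k^2\ln p$, and let $\rho=\frac m{2\sigma}\binom{2\sigma}{\sigma}$. Suppose that*
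$$\rho\,Q^\sigma\le p\qquad\text{and}\qquad N\ge Q^{16m}.$$
*Then $\mathrm{Walk}(k,N,\Delta)$ can be solved in two rounds with a load of $O(\Delta^k kN/Q^\sigma)$ words and failure probability at most $Ne^{-N^{1/4}}$.*

The hypotheses imply $k\le m\le\rho\le p\le N$. The hidden constant does not depend on $k,\Delta,Q$ or $\sigma$.

### 3.1 The Detour Algorithm

**Example 3.2.** Hash values to servers, and store an item $g(y)$ at the server of $y$. Consider a record $(x,y)$, where $x$ hashes to server $a$ and $y$ to server $b$. Server $a$ would like to report $g(y)$ on behalf of $x$, but it does not have that item.

Pair the record with another record $(x',y')$ that goes from server $b$ to server $a$. Server $a$ does have $g(y')$. To a recipient who knows $g(y)+g(y')$, this wrong item is as good as the right one.

The list of all such sums is only half as long as the data, which is still far too long to broadcast. The algorithm uses $m$ hash coordinates and exchanges almost all of them. By Lemma 2.3, the list then shrinks by a factor exponential in $m/k^2$.

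**Addresses.** Choose independent, uniformly random functions $h_0,\dots,h_k$ from the domain to $[Q]^m$. A record of $F_j$ with tail $x$ and head $y$ lies in the *cell* $(h_{j-1}(x),h_j(y))$. Define the set of *addresses*
$$\mathcal A=[Q]^m\times[Q]^m\times\mathbb F_2^m\times[B],\qquad B=\left\lceil\frac{2N}{2^mQ^{2m}}\right\rceil .$$
The address $(a,b,u,\beta)$ belongs to the cell $(a,b)$. We have $|\mathcal A|\le2N+Q^{3m}\le3N$.

By Lemma A.1, except with probability $Ne^{-N^{1/4}}$, no cell of any $F_j$ has more records than addresses. We assume this from now on. Separately for each $F_j$, sort the records of each cell and assign them to its addresses in order. A server that holds a whole cell can compute this assignment, and it knows which addresses of the cell are empty.

**Exchanges.** For $z\in\mathbb F_2^m$ and $\alpha=(a,b,u,\beta)$, let $\alpha^z=(a',b',u+z,\beta)$, where
$$(a'_t,b'_t)=\begin{cases}(b_t,a_t)&\text{if }z_t=1,\\(a_t,b_t)&\text{if }z_t=0.\end{cases}$$
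We have $(\alpha^z)^{z'}=\alpha^{z+z'}$, and the component $u$ ensures that every orbit has exactly $2^m$ elements.

Take $Z$ from Lemma 2.3. Define a linear operator $R$ on functions $V:\mathcal A\to\mathbb F_2$ by
$$(RV)(\alpha)=V(\alpha)+\sum_{z\in Z}V(\alpha^z).\tag{1}$$
On each orbit, $R$ is the matrix of Lemma 2.3(b). Hence
$$\operatorname{rank}R\le2|\mathcal A|\,e^{-m/(8k^2)}\le 6N/p^3.\tag{2}$$
The operator does not depend on the data, so all servers can agree on a basis of its image. We apply $R$ bit by bit to functions whose values are bit strings. If the values of $V$ have $O(1)$ words, then the whole function $RV$ can be written in $O(N/p^3)$ words.

**Detours.** Fix $\lambda=(\lambda_1,\dots,\lambda_k)\in[\Delta]^k$. The second round is run for all such $\lambda$ in parallel. Let $e_j(x)$ be the $\lambda_j$-th record of $F_j$ with tail $x$, in sorted order, if it exists.

Let $\operatorname{code}_j(x)$ be a nonzero bit string that encodes $e_j(x)$ *and its address*. Set $\operatorname{code}_j(x)=0$ if $e_j(x)$ does not exist. All codes have the same length of $O(1)$ words, and we add them bitwise modulo 2.

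For $z\in Z$, define a partial function $f_j^z$. If $e_j(x)$ has address $\alpha$, then $f_j^z(x)$ is the head of the record of $F_j$ at address $\alpha^z$. It is undefined if $e_j(x)$ does not exist or $\alpha^z$ is empty. By the definition of $\alpha^z$,
$$h_j\big(f_j^z(x)\big)_t=h_{j-1}(x)_t\qquad\text{whenever }z_t=1.\tag{3}$$
So a step along $f_j^z$ preserves almost the entire hash value.

For $0\le j<i\le k$, sum over all detours from $x$ to $F_i$:
$$G_{j,i}(x)=\sum_{z_{j+1},\dots,z_{i-1}\in Z}\operatorname{code}_i\Big(f_{i-1}^{z_{i-1}}\circ\dots\circ f_{j+1}^{z_{j+1}}(x)\Big).\tag{4}$$
Undefined terms count as zero. For $j=i-1$ the only sequence is the empty one, so $G_{i-1,i}=\operatorname{code}_i$.

For $1\le j<i\le k$, define a function on addresses by
$$V_{j,i}(\alpha)=\begin{cases}G_{j,i}(y)&\text{if the record of }F_j\text{ at }\alpha\text{ has head }y,\\0&\text{if }\alpha\text{ is empty in }F_j.\end{cases}$$

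**Workers.** Cut $[m]$ into segments of length $2\sigma$. A *window* is a $\sigma$-element subset of one segment. There are $\rho$ windows, and we fix an order on them.

**Lemma 3.3.** *For any sequence of at most $k$ vectors of $Z$, there is a window on which all of them are identically 1.*

*Proof.* By Lemma 2.3(a), fewer than $m/2$ coordinates are zero in some vector of the sequence. Some segment thus has fewer than $\sigma$ such coordinates. ∎

The first such window is the *owner* of the sequence. Let $G^S_{j,i}$ be the part of the sum (4) over sequences owned by $S$. Then $G_{j,i}=\sum_S G^S_{j,i}$.

For each window $S$ and each $\pi\in[Q]^S$, a distinct server acts as the *worker* $(S,\pi)$. This uses $\rho Q^\sigma\le p$ servers. Define
$$V^{S,\pi}_{j,i}(\alpha)=\begin{cases}G^S_{j,i}(y)&\text{if the record of }F_j\text{ at }\alpha\text{ has head }y\text{ and }h_j(y)|_S=\pi,\\0&\text{otherwise.}\end{cases}$$
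Then $V_{j,i}=\sum_{S,\pi}V^{S,\pi}_{j,i}$. Finally, divide $\mathcal A$ evenly among all $p$ servers. The server that gets an address is its *decoder*.

We can now state the algorithm.

**Round 1.** Send each record, whose cell is $(a,b)$, to every worker $(S,\pi)$ with $a|_S=\pi$ or $b|_S=\pi$.

**Round 2.** Each worker $(S,\pi)$ sends two kinds of messages.

1. *Tables.* For all $1\le j<i\le k$, it sends $RV^{S,\pi}_{j,i}$ to every server, written in the basis of the image of $R$.
2. *Shares.* For every $x$ such that $h_0(x)|_S=\pi$ and $e_1(x)$ exists, it sends $G^S_{0,1}(x),\dots,G^S_{0,k}(x)$ to the decoder of the address of $e_1(x)$. The message is labeled with that address.

**Output.** Each server adds up the tables and obtains every $RV_{j,i}$. It adds up the shares with a common label and obtains $G_{0,1}(x_0),\dots,G_{0,k}(x_0)$ for the corresponding value $x_0$. Then, for $i=1,\dots,k$ in turn, it computes
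$$Y_i=G_{0,i}(x_0)+\sum_{j=1}^{i-1}(RV_{j,i})(\alpha_j).\tag{5}$$
If $Y_i=0$, it stops. Otherwise it reads from $Y_i$ the next record of the walk and that record's address $\alpha_i$.

### 3.2 Analysis of the Algorithm

We show that the workers can compute their messages, that decoding is correct, and that the load is as claimed.

**Lemma 3.4.** *After round 1, worker $(S,\pi)$ can compute $G^S_{j,i}(x)$ whenever $h_j(x)|_S=\pi$. It can therefore compute all its messages.*

*Proof.* The worker holds every cell $(a,b)$ with $a|_S=\pi$ or $b|_S=\pi$ in its entirety.

Suppose $h_{l-1}(y)|_S=\pi$. The worker holds all records of $F_l$ with tail $y$, together with their cells. So it knows $e_l(y)$, its address $\alpha$, and $\operatorname{code}_l(y)$, or it knows that $e_l(y)$ does not exist.

Now let $z$ be identically 1 on $S$. The cell $(a',b')$ of $\alpha^z$ satisfies $b'|_S=\pi$, so the worker holds that cell too. It can thus evaluate $f_l^z(y)$ or see that it is undefined. By (3), the new value satisfies $h_l(f_l^z(y))|_S=\pi$.

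Every vector in a sequence owned by $S$ is identically 1 on $S$. By induction along the sequence, the worker can evaluate each term of $G^S_{j,i}(x)$. This gives the shares. The worker also holds all records of $F_j$ whose head $y$ has $h_j(y)|_S=\pi$, and knows their addresses. This gives $V^{S,\pi}_{j,i}$. ∎

**Lemma 3.5.** *Suppose that, for $j=1,\dots,i-1$, the record $e_j(x_{j-1})$ exists and has head $x_j$ and address $\alpha_j$. Then the value $Y_i$ in (5) equals $\operatorname{code}_i(x_{i-1})$.*

*Proof.* Let $1\le j<i$. Separating the first step of each detour in (4) gives
$$G_{j-1,i}(x_{j-1})=\sum_{z\in Z}G_{j,i}\big(f_j^z(x_{j-1})\big)=\sum_{z\in Z}V_{j,i}(\alpha_j^z).$$
Also $G_{j,i}(x_j)=V_{j,i}(\alpha_j)$. Adding these two equations and using (1),
$$G_{j-1,i}(x_{j-1})+G_{j,i}(x_j)=(RV_{j,i})(\alpha_j).$$
Sum over $j=1,\dots,i-1$. Modulo 2, the left side telescopes to $G_{0,i}(x_0)+G_{i-1,i}(x_{i-1})$, and $G_{i-1,i}=\operatorname{code}_i$. ∎

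By induction on $i$, the decoder recovers the maximal walk that starts at $x_0$ and follows the choices $\lambda$. Every walk is a prefix of one of these, so the algorithm is correct.

**Lemma 3.6.** *The load is $O(\Delta^k kN/Q^\sigma)$ words.*

*Proof.* In round 1, the cells sent to a worker contain at most a $2/Q^\sigma$ fraction of the addresses. So it receives at most $6kN/Q^\sigma$ records. Each server starts with $O(kN/p)$ records and sends each to at most $2\rho\le2p/Q^\sigma$ workers.

For round 2, fix $\lambda$. By (2), the tables that one worker sends to one server take $O(k^2N/p^3)$ words. Each server therefore sends and receives $O(k^2N/p^2)=O(kN/p)$ words of tables.

A share message has $O(k)$ words. A worker sends at most $3N/Q^\sigma$ of them. A decoder has at most $\lceil3N/p\rceil\le4N/p$ addresses and receives at most $\rho$ messages for each, so at most $4N/Q^\sigma$ in all.

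Multiplying by the $\Delta^k$ choices of $\lambda$ gives the bound. ∎

This completes the proof of Theorem 3.1.

### 3.3 Choosing the Parameters

We record two settings of Theorem 3.1. Here $C_0$ is a sufficiently large absolute constant.

**Setting A.** *Fix $\varepsilon\in(0,1)$. If $k\le p^{\varepsilon/5}$ and $N\ge p^{C_0k^2/\varepsilon}$, the load is $O_\varepsilon(\Delta^kkN/p^{1-\varepsilon})$ words.*

Take $Q=\lceil16^{1/\varepsilon}\rceil$ and $\sigma=\lfloor(1-\varepsilon)\log_Qp\rfloor$. For large $p$ we have $\sigma\ge1$ and $m=O(k^2\log p)\le p^{\varepsilon/2}$. Also $4^\sigma\le Q^{\varepsilon\sigma/2}\le p^{\varepsilon/2}$. Hence $\rho\le m4^\sigma\le p^\varepsilon$, and $\rho Q^\sigma\le p$. Finally, $Q^\sigma\ge p^{1-\varepsilon}/Q$ and $Q^{16m}=p^{O(k^2/\varepsilon)}$.

**Setting B.** *If $N\ge p^{C_0k^2\log p}$, the load is $O(\Delta^kk^3N\log p/p)$ words.*

Take $\sigma=1$, so that $\rho=m=O(k^2\log p)$. If $p<2m$, send everything to one server. Otherwise take $Q=\lfloor p/m\rfloor\ge p/(2m)$. Then $Q^{16m}\le p^{O(k^2\log p)}$.

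*Proof of Theorem 1.1.* Apply Lemma 2.2, so that $k<2\ell$ is a constant and the input has $\Theta(N)$ words. For large $p$ we have $k\le p^{\varepsilon/5}$ and $\Delta\le\sqrt N$. Settings A and B give parts (a) and (b), with $C=4C_0$. ∎

### 3.4 Discussion

**The number of rounds.** On matching databases with relations of equal size, the optimal one-round load of a connected query is $\Theta(M/p^{1/\tau^*})$, even for randomized algorithms with arbitrary messages [4, Section 3]. With Theorem 1.1, this gives a full classification.

**Corollary 3.7.** *Fix a connected query $q$ without self-joins, with $\ell\ge2$ atoms, and fix $\varepsilon\in(0,1)$. Consider matching databases whose relations each have $N\ge p^{C\ell^2/\varepsilon}$ tuples. At load $O(M/p^{1-\varepsilon})$, one round suffices if $\tau^*(q)\le1/(1-\varepsilon)$. Otherwise two rounds are necessary and sufficient.*

**Relation to the tuple-based model.** Our first round is an ordinary map step: the destinations of a tuple depend only on that tuple and the hash functions. The second round is not tuple-based, because its messages are sums of records. The sequential part of the problem remains, since $\alpha_j$ must be decoded before the tables can be read at $\alpha_j$. But it now takes place inside a single server.

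**Local computation.** The algorithm does not use the unlimited computing power that the model allows. The owner of a sequence depends only on the set of coordinates where all its vectors are 1, and there are at most $2^m\le N$ such sets. A worker can evaluate the sums $G^S_{j,i}$ by dynamic programming over this set. Everything else is sorting and linear algebra on $O(N)$ coordinates. The time for each $\lambda$ is thus polynomial in the input size. The required lower bound on $N$ is nevertheless far too large for practical use.

## 4 Multiple Communication Steps: Connected Components

We use the Detour algorithm to take $k$ steps of a random walk from every vertex in $O(1)$ rounds, and then contract the graph. Contraction by short random walks goes back to Karger, Nisan and Parnas [17]. Increasing the exploration budget as the graph shrinks follows Andoni et al. [1].

We use two known results.

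- **Sorting** [14]. If $K\ge p^2$, then $K$ records can be sorted deterministically in $O(1)$ rounds with a load of $O(K/p)$ words. With prefix sums, this lets us count, remove duplicates, and look up keys within the same bounds.
- **Short walks** [3]. In a connected simple graph with at least $s$ vertices, a random walk from any vertex visits $s$ distinct vertices in $O(s^3)$ expected steps.

### 4.1 One Phase

Assume $p\le N^{1/16}$. We maintain a simple graph $H$ with at most $N$ edges and no isolated vertices, starting from the input graph. Let $\nu\le2N$ be its current number of vertices. We run phases while $\nu>N/p^2$, so in every phase $\nu\ge N^{7/8}$. Call a vertex *heavy* if its degree exceeds $\sqrt\nu$.

A phase with parameter $k$ has four steps.

1. For each vertex $x$ and each $j\le k$, pick an independent random neighbor $y$. Put into $F_j$ a record with tail $x$ and payload $y$. Its head is $y$ if $y$ is not heavy. Otherwise its head is a dummy value, private to $x$, that is never a tail.
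2. Solve this instance of $\mathrm{Walk}(k,\nu,1)$. For each $x$, one server learns a $k$-step random walk from $x$, cut short when it steps onto a heavy vertex.
3. Give the vertices independent uniform priorities in $[0,1]$, using the shared randomness. If the walk from $x$ steps onto a heavy vertex, that vertex is the *target* of $x$. Otherwise the target is the vertex of least priority on the walk.
4. Replace both ends of each edge by their targets. Remove loops, duplicate edges and isolated vertices.

Before step 2 we count the records in each cell by sorting, and redraw the hash functions if a cell is too full. This takes $O(1)$ attempts in expectation, and step 2 then cannot fail. The other steps take $O(1)$ rounds with a load of $O((N+k\nu)/p)$ words.

A target lies in the same component as its vertex. The image of a component is therefore connected, and distinct components have disjoint images. Each original vertex keeps a pointer to its current image. When that image becomes isolated, it is the final label.

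**Lemma 4.1.** *There is an absolute constant $k_0$ such that, if $k_0\le k\le p$, a phase leaves at most $\nu/k^{1/10}$ vertices with probability at least $1/2$. It never increases the number of vertices.*

*Proof.* The second claim is immediate. For the first, let $s=\lfloor k^{1/4}\rfloor$. Call $x$ *slow* if its full $k$-step walk, continued through heavy vertices, visits fewer than $s$ vertices and does not cover its component. By [3] and Markov's inequality, this has probability $O(s^3/k)=O(1/s)$.

A component with fewer than $s$ vertices has no heavy vertex. All its vertices that are not slow have the same target. If it has no slow vertex, it disappears. Otherwise it leaves at most twice as many vertices as it has slow ones. These components leave $O(\nu/s)$ vertices in expectation.

Now let $x$ lie in a component with at least $s$ vertices. Its target is heavy or has priority at most $s^{-1/2}$, with two exceptions: $x$ is slow, or its walk visits at least $s$ vertices and all have larger priority. The exceptions have total probability $O(1/s)+e^{-\sqrt s}$. The expected number of vertices with priority at most $s^{-1/2}$ is $\nu/\sqrt s$. The number of heavy vertices is at most
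$$2N/\sqrt\nu\le2\nu N^{-5/16}\le2\nu/\sqrt s .$$

In total, the expected number of remaining vertices is $O(\nu/\sqrt s)=O(\nu/k^{1/8})$. For $k\ge k_0$ this is at most $\nu/(2k^{1/10})$, and Markov's inequality finishes the proof. ∎

We call a phase *successful* if it achieves this reduction. The expected number of phases per success is at most two.

### 4.2 Proof of Theorem 1.2

Once $\nu\le N/p^2$, each server computes a spanning forest of the edges it holds and sends it to one fixed server. That server receives at most $p\nu\le N/p$ edges and labels the components of $H$. One more lookup labels the original vertices. It remains to choose $k$ and count the phases.

**Part (a).** In every phase take
$$k=\left\lfloor\min\left\{p^{\varepsilon/10},\ \sqrt{\frac{\varepsilon\log N}{4C_0\log p}}\right\}\right\rfloor .$$
We have $k\ge k_0$ when $p$ is large and $c\le1/16$ is small enough. Since $p^{2C_0k^2/\varepsilon}\le\sqrt N\le\nu$, Setting A applies with $\varepsilon/2$ in place of $\varepsilon$. The load is $O(kN/p^{1-\varepsilon/2})=O(N/p^{1-\varepsilon})$ words.

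The number of vertices must fall by a factor of at most $2p^2$. The number of successful phases is therefore
$$O\left(\frac{\log p}{\log k}\right)=O\left(1+\frac{\log p}{\log(\log N/\log p)}\right).$$

**Part (b).** At the start of a phase, let $\theta=N/\nu$ and take
$$k=\left\lfloor\min\left\{p^{1/(3D)},\ (\theta/\log p)^{1/3}\right\}\right\rfloor .$$
If this is less than $k_0$, use $k=k_0$ instead and carry out step 2 by $k_0$ ordinary lookups. That costs $O(1)$ rounds and $O(N/p)$ words.

Otherwise $k\le(\log N)^{1/3}$, so $p^{C_0k^2\log p}=N^{o(1)}\le\nu$ and Setting B applies. Its load is $O(k^3\nu\log p/p)=O(N/p)$ words. The other steps meet the same bound because $k\nu=O(N)$.

Initially $\theta\ge1/2$, and every success multiplies $\theta$ by at least $k_0^{1/10}$. After $O(\log\log p)$ successes, $\theta\ge\log^2p$. From then on $k\ge\lfloor\min\{p^{1/(3D)},\theta^{1/6}\}\rfloor$. Each success now either multiplies $\log\theta$ by a constant greater than one or adds $\Omega(\log p)$ to it. After $O(\log\log p)$ further successes, $\theta\ge p^2$. ∎

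## 5 Related Work

**Multi-round lower bounds.** Our starting point is the tuple-based hierarchy of [4]. Im and Moseley [15] prove a round lower bound for connectivity in another restricted class of MapReduce algorithms. For unrestricted algorithms with memory $s$, Roughgarden, Vassilvitskii and Wang [22] prove bounds of order $\log_s N$. They also show that sufficiently stronger bounds against polynomially many machines would separate $\mathsf{NC}^1$ from $\mathsf P$. Charikar, Ma and Tan [8] obtain bounds of the same order for the one-versus-two-cycles problem. These unrestricted bounds are constant at the loads considered here.

**Joins and connectivity.** Much of the work on multi-round joins since [4] concerns the worst-case load on skewed data; see Frisk, Fan and Koutris [12] for a recent algorithm.

Connected components take $O(1)$ rounds when a server has space linear in the number of vertices [16], or polynomially more [18]. Below that threshold, repeated contraction by constant factors gives $O(\log p)$ rounds. The algorithms of [1, 5, 9] are fast on graphs of small diameter, but they do not improve this bound on long paths or cycles.

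The one-versus-two-cycles conjecture asserts that $\Omega(\log N)$ rounds are needed with memory $N^{1-\Omega(1)}$. For $p=N^\delta$, Theorem 1.2(a) gives $O(\log p/\log(1/\delta))$ rounds, which is consistent with it.

**Communication complexity and coding.** The closest earlier technique is the sublinear three-party protocol for pointer jumping of Pudlák, Rödl and Sgall [21], extended by Brody and Chakrabarti [6] and by Brody and Sanchez [7]. There, one player announces sums over groups of table entries and another supplies the unwanted summands. Example 3.2 uses this idea, which also underlies index coding [2]. In those protocols each player sees all but one of the inputs. Our workers see a small fraction of each relation, so we need the unwanted summands to stay with one worker through all $k$ steps.

The rank argument in Lemma 2.3 is from [10], and Dvir and Edelman [11] used it to show that certain matrices are not rigid. Golovnev and Haviv [13] construct related low-rank matrices supported on nearly disjoint pairs of sets. Coding has recently been shown to beat routing in undirected networks [23], with consequences for external-memory sorting [19]. Our proofs do not use those two results.

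## 6 Conclusion

On large matching databases, the round hierarchy for connected conjunctive queries is a property of tuple-based communication. With arbitrary messages, two rounds suffice at load $O(M/p^{1-\varepsilon})$ for every $\varepsilon>0$. The same algorithm gives connected components in a constant expected number of rounds when the number of servers is polylogarithmic in the input size.

Several questions remain. We do not know whether the factor $\log p$ in Theorem 1.1(b) can be removed. We do not know whether a similar collapse holds for skewed data, where a value may start a great many walks. The most consequential question concerns the condition $N\ge p^{O(k^2)}$. If walks of unbounded length could be followed in a fixed number of rounds with $N$ a fixed polynomial in $p$, the argument of Section 4 would refute the one-versus-two-cycles conjecture.

## A Hashing

We use McDiarmid's inequality [20]. Let $X$ be a function of independent random variables, and suppose that changing the $i$-th variable changes $X$ by at most $c_i$. Then
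$$\mathbb P(X\ge\mathbb EX+t)\le\exp\Big(-2t^2\Big/\sum_ic_i^2\Big).$$

**Lemma A.1.** *Under the hypotheses of Theorem 3.1, with probability at least $1-Ne^{-N^{1/4}}$, every cell of every $F_j$ contains at most $2N/Q^{2m}$ records.*

*Proof.* Fix $j$ and a cell, and let $X$ count its records. Since $h_{j-1}$ and $h_j$ are independent, $\mathbb EX\le N/Q^{2m}$.

Changing $h_{j-1}(x)$ changes $X$ by at most the number of records with tail $x$. These numbers are at most $\sqrt N$ and sum to at most $N$. The same holds for $h_j(y)$ and the records with head $y$. Hence $\sum_ic_i^2\le2N^{3/2}$.

Take $t=N/Q^{2m}\ge N^{7/8}$. Then
$$\mathbb P\big(X>2N/Q^{2m}\big)\le\exp\big(-t^2/N^{3/2}\big)\le e^{-N^{1/4}} .$$
A union bound over the $kQ^{2m}\le N$ choices of $j$ and the cell proves the lemma. ∎
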